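# On the Implicit Bias of Dropout for Non-White Inputs: Principal Components by Apportionment

Claude

*Autonomous unpublished manuscript*

## Abstract

On whitened inputs, dropout is known to give all hidden units of a tied linear autoencoder the same norm. We show that without whitening its bias is of a different kind. If the input covariance has distinct eigenvalues and the hidden layer is wide enough, then at every local minimum every hidden unit is exactly a principal direction. Global minima divide the units among these directions by an apportionment rule, which at dropout rate 1/2 is the Huntington–Hill method. Our width threshold for global minima is sharp, including its constant. We also list all local minima of wide networks. In dimension $d$ and width $r$, there are $\Theta(r^{d-1})$ inequivalent spurious ones at every dropout rate, and they can be suboptimal by a factor of order $d$.

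## 1. Introduction

An over-parametrized network can represent one function in many ways, and a training heuristic helps decide which representation is learned. Dropout (Srivastava et al., 2014) is among the few heuristics for which this preference can be computed. Mianjy, Arora and Vidal (2018) computed it for linear networks with one hidden layer and inputs satisfying $\mathbb E[xx^\top]=I$. For autoencoders with tied weights they showed that every local minimum is *equalized*, meaning that all hidden units have the same norm. They also ruled out spurious local minima at small dropout rates.

When the weights are untied, whitening costs no generality, since the covariance can be absorbed into the first layer (Mianjy and Arora, 2019). When they are tied, this substitution destroys the tie. Moreover, a linear autoencoder that reconstructs white data has no structure to discover. We therefore ask: *what does dropout make a tied autoencoder learn when the data are not white?*

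Let $x\in\mathbb R^d$ have second moment $\Sigma$. Let $U\in\mathbb R^{d\times r}$ have columns $u_1,\dots,u_r$, one per hidden unit. Each unit is kept independently with probability $\theta\in(0,1)$, according to a mask $\xi\in\{0,1\}^r$. Each $\xi_i/\theta$ has mean $1$ and variance $\lambda=(1-\theta)/\theta$, so the dropout objective is

$$
f(U)=\mathbb E\Big\|x-\tfrac1\theta U\operatorname{diag}(\xi)U^\top x\Big\|^2
=\operatorname{Tr}\big[\Sigma(I-UU^\top)^2\big]+\lambda\sum_{i=1}^r\|u_i\|^2\,u_i^\top\Sigma u_i. \tag{1}
$$

The first term is unchanged by rotations of the hidden layer. For this reason, linear autoencoders identify a principal subspace but no basis of it (Baldi and Hornik, 1989), and the rotational freedom survives weight decay (Kunin et al., 2019). The usual remedy is to treat the units unequally, through nested dropout, ordered losses or non-uniform penalties (Rippel et al., 2014; Oftadeh et al., 2020; Bao et al., 2020). Variational objectives and sparsity priors can also select a basis (Lucas et al., 2019; Kanavati and Katsnith, 2026). We show that ordinary dropout is enough. Our contributions are as follows.

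1. We determine all global minima of (1) above an explicit width. Every unit is an eigenvector of $\Sigma$, and the multiplicities solve an apportionment problem. The width bound cannot be lowered by any constant factor. The result also covers spiked spectra with $r\ll d$.
2. We prove that in wide networks every second-order critical point consists of eigenvectors. Consequently, gradient flow from almost every initialization recovers all principal directions exactly.
3. We characterize the local minima of wide networks by $d-1$ two-sided inequalities. We count them and determine their worst-case suboptimality up to a constant factor.

Section 2 treats global minima, Section 3 treats the landscape, and Section 4 gives an example. All proofs are in the appendices.

### 1.1 Notation

We assume $d\ge2$ and, unless stated otherwise, that $\Sigma$ has distinct positive eigenvalues. After an orthogonal change of coordinates,

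$$\Sigma=\operatorname{diag}(s_1,\dots,s_d),\qquad s_1>\dots>s_d>0.$$

The principal directions are then the standard basis vectors $e_k$. Indices $k,l$ refer to directions and $i,j$ to units. We write

$$\sigma_k=\sqrt{s_k},\qquad S_p=\sum_{k\le p}\sigma_k,\qquad P=UU^\top,\qquad a_i=\|u_i\|^2,\qquad b_i=u_i^\top\Sigma u_i.$$

The spectrum enters our width bounds through

$$c_k=\min_{l\ne k}\frac{(\sigma_k-\sigma_l)^2}{2\sigma_k\sigma_l},\qquad \gamma=\min_{k<d}\frac{s_k-s_{k+1}}{s_1},\qquad \kappa=\frac{s_1}{s_d}.$$

A *second-order critical point* has zero gradient and positive semidefinite Hessian. Any other critical point is a *strict saddle*. We identify matrices that differ only in the order and signs of their columns. For matrices, $\|\cdot\|$ is the spectral norm. Finally, $(t)_+=\max\{t,0\}$.

## 2. Tied autoencoders with non-white inputs

Two applications of the Cauchy–Schwarz inequality give

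$$\sum_i a_ib_i\ \ge\ \sum_i\big(u_i^\top\Sigma^{1/2}u_i\big)^2\ \ge\ \frac1r\big(\operatorname{Tr}\Sigma^{1/2}P\big)^2 .$$

The second inequality is tight when all units contribute equally, which is the equalization found by Mianjy et al. The first is tight when every nonzero $u_i$ is an eigenvector, which is no restriction if $\Sigma=I$. For other covariances the two conditions generally conflict, because each direction can receive only a whole number of units. We will see that in wide networks the first condition holds exactly and the second gives way.

**Definition 2.1 (Aligned network, allocation).** A matrix $U$ is *aligned* if every column is an eigenvector of $\Sigma$. An *allocation* is a vector $n$ of $d$ nonnegative integers with sum $r$. Given $n$, put

$$m_k=n_k+\lambda,\qquad \Phi(n)=\sum_k\frac{s_k}{m_k},$$

and let $U_n$ have $n_k$ columns equal to $e_k/\sqrt{m_k}$ for each $k$. An allocation is *optimal* if it minimizes $\Phi$.

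**Lemma 2.2.** The aligned critical points of $f$ are exactly the matrices $U_n$, and $f(U_n)=\lambda\Phi(n)$.

Optimal allocations are found greedily.

> **Algorithm 1: Apportionment of hidden units**
>
> 1. Set $n=0$.
> 2. Repeat $r$ times: choose $k$ maximizing $\sigma_k/\sqrt{(n_k+\lambda)(n_k+\lambda+1)}$, and increase $n_k$ by one.
> 3. Output $U_n$.

The main result of this section is that no other network does as well. For $p\le d$ define

$$r_p=p+S_p\max_{k\le p}\frac1{\sigma_k}\Big(\frac32+\frac1{c_k}\Big).$$

**Theorem 2.3.** Suppose that one of the following holds:

- (i) $r\ge r_d$;
- (ii) for some $p<d$, we have $r\ge r_p$ and $(r+p\lambda+p/2)\,\sigma_{p+1}\le\lambda S_p$;
- (iii) $\lambda c_k>1$ for all $k$.

Then the global minimizers of $f$ are exactly the matrices $U_n$ with $n$ optimal. These are the possible outputs of Algorithm 1.

Condition (i) does not involve the dropout rate. Condition (ii) does not involve the dimension, so it applies to narrow bottlenecks on data with $p$ dominant components. Condition (iii) does not involve the width.

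**Remark 2.4 (Apportionment).** At dropout rate $1/2$ we have $\lambda=1$. Each $m_k$ then starts at one, and the next unit goes to the direction maximizing $\sigma_k/\sqrt{m_k(m_k+1)}$. This is the Huntington–Hill method, which apportions the United States House of Representatives (Huntington, 1928; Balinski and Young, 1982). Here there are $r+d$ seats, and the populations are the standard deviations $\sigma_k$.

Some condition is needed for alignment, and the one in (i) is sharp.

**Theorem 2.5.** Fix $d\ge2$, $\lambda>0$ and $\eta\in(0,1)$. There is a sequence of instances $(\Sigma,r)$ for which no global minimizer is aligned and

$$r/r_d\to1-\eta,\qquad \kappa\to1,\qquad \gamma\to0,\qquad r\gamma^2/d\to8(1-\eta).$$

## 3. Geometry of the Optimization Problem

A first-order method need not reach a global minimum. We therefore ask whether local minima are also aligned, and whether they are all global. For wide networks the answers are yes and no, respectively.

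### 3.1 Implicit bias in local optima

Mianjy et al. prove equalization by rotating two units into each other. For general $\Sigma$, the same idea gives an ordering instead.

**Lemma 3.1.** At any width, a second-order critical point has no zero column and satisfies $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j$.

Thus a unit with larger weights has an activation with no larger second moment. The lemma holds for any $\Sigma\succ0$, and for $\Sigma=I$ it reduces to equalization. In wide networks much more is true.

**Theorem 3.2.** There is an absolute constant $C$ such that, if

$$r\ \ge\ C\kappa^2d\,(\lambda+\gamma^{-2}), \tag{2}$$

then every second-order critical point of $f$ is of the form $U_n$ with all $n_k\ge1$.

By Theorem 2.5, the order $d/\gamma^2$ in (2) is optimal for bounded $\kappa$ and $\lambda$.

The proof moves one unit along a direction of the form $(\Sigma-cI)u_i$ and lets the others compensate. Summed over units, this produces negative curvature unless the network is aligned. Under (2), the compensation costs only a fraction of that gain.

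**Corollary 3.3.** Under (2), gradient flow on $f$ converges from almost every initialization to an aligned network containing all $d$ principal directions.

### 3.2 Landscape properties

To move from one principal direction to another, a unit must pass through mixed directions, which the regularizer penalizes. This barrier can trap a suboptimal allocation.

**Definition 3.4 (Stable allocation).** An allocation is *stable* if

$$\frac{2s_{k+1}}{s_k+s_{k+1}}<\frac{n_{k+1}+\lambda}{n_k+\lambda}<\frac{s_k+s_{k+1}}{2s_k}\qquad\text{for all }k<d. \tag{3}$$

**Theorem 3.5.** At any width, if $n$ is stable then $U_n$ is a local minimum with positive definite Hessian. Under (2), $f$ has no other local minima.

The intervals in (3) are nonempty and do not shrink as $r$ grows. This has the following consequences.

**Theorem 3.6.**

- (a) For fixed $\Sigma$ and $\lambda>0$, the number of non-global local minima, up to permutations and signs, is $\Theta(r^{d-1})$ as $r\to\infty$.
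- (b) Under (2), every local minimum satisfies $f(U)<d\cdot\min f$.
- (c) For every $d$ there is a $\Sigma$ such that, for every $\lambda>0$ and all sufficiently large $r$, some local minimum satisfies $f(U)>\frac d8\min f$.

**Remark 3.7 (White inputs are exceptional).** If $\Sigma=I$ and $r>d$, every second-order critical point is a global minimum (Appendix C). In contrast, part (a) holds for covariances arbitrarily close to $I$ and for arbitrarily small dropout rates.

The closest earlier results are those of Mianjy et al. (2018) on tied weights, which allow a general linear target but require white inputs. Removing the whitening changes their picture in three ways. (I) Dropout determines the direction of each unit, in addition to its norm. (II) Equalization fails, since (3) forces $m_1>\dots>m_d$. (III) A small dropout rate no longer excludes spurious local minima.

Golikov et al. (2026) find non-global local minima of tied autoencoders without dropout. Theirs arise from the null space of a singular sample covariance, whereas here $\Sigma$ is positive definite.

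## 4. An Example

Take dropout rate $1/2$, width $r=14$, $\sigma_1=3$ and $\sigma_2=1$. Add any number of further components with $\sigma_k\le1/5$. Then $c_1=c_2=2/3$ and $r_2=14$, so Theorem 2.3 applies with $p=2$ in every dimension.

The global minimizer has eleven copies of $e_1/\sqrt{12}$ and three copies of $e_2/2$. By Lemma A.2, the two neighboring allocations are also strict local minima.

| $(n_1,n_2)$ | $f(U_n)-\sum_{k>2}s_k$ | Type |
|---|---|---|
| $(11,3)$ | $1$ | global minimum |
| $(10,4)$ | $56/55$ | spurious local minimum |
| $(12,2)$ | $40/39$ | spurious local minimum |

## 5. Discussion

Dropout was introduced to discourage co-adaptation among hidden units. In a wide tied linear autoencoder this takes a precise form: each unit encodes one principal component, and robustness comes from duplication. Similar clustering of weights under dropout has been observed in nonlinear networks (Zhang and Xu, 2022). Here it occurs exactly and without any nonlinearity. The barriers that keep the units aligned also prevent them from being reallocated, which is why spurious minima appear.

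Three questions remain open. We do not describe the non-aligned optima that occur below the width threshold. We do not know the best dependence of (2) on $\kappa$ and $\lambda$. Finally, Corollary 3.3 does not say which allocation a random initialization reaches.

## Appendix A. Auxiliary Lemmas

Define

$$A=\Sigma(I-P)+(I-P)\Sigma,\qquad L_i=a_i\Sigma+b_iI-A/\lambda,$$

$$H_i(v)=v^\top L_iv+4\langle u_i,v\rangle\langle u_i,\Sigma v\rangle.$$

**Lemma A.1.** Let $V$ have columns $v_i$, and put $D=UV^\top+VU^\top$. Then

$$f(U+V)=f(U)+2\lambda\sum_iv_i^\top L_iu_i+Q(V)+O(\|V\|^3),$$

where

$$Q(V)=\operatorname{Tr}(\Sigma D^2)+\lambda\sum_iH_i(v_i).$$

Thus $U$ is critical if and only if $L_iu_i=0$ for all $i$. In that case $f(U)=\operatorname{Tr}\Sigma(I-P)$.

*Proof.* The matrix $P$ changes by $D+VV^\top$. To second order, the first term of (1) therefore changes by $-\operatorname{Tr}A(D+VV^\top)+\operatorname{Tr}\Sigma D^2$. The product $a_ib_i$ becomes

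$$\big(a_i+2\langle u_i,v_i\rangle+\|v_i\|^2\big)\big(b_i+2\langle u_i,\Sigma v_i\rangle+v_i^\top\Sigma v_i\big).$$

Collecting terms gives the expansion. At a critical point, $\sum_iu_i^\top L_iu_i=0$ reads $\lambda\sum_ia_ib_i=\operatorname{Tr}\Sigma(I-P)P$. Substituting this in (1) gives the last claim. ∎

For an allocation $n$, put

$$h_{kl}=\frac{s_k+s_l}{m_k}-\frac{2s_l}{m_l}.$$

Rearranging shows that $h_{kl}$ has the same sign as

$$\frac{s_k+s_l}{2\sigma_k\sigma_l}-\frac{m_k/\sigma_k}{m_l/\sigma_l}. \tag{4}$$

**Lemma A.2.** If $h_{kl}>0$ whenever $n_k\ge1$ and $l\ne k$, the Hessian at $U_n$ is positive definite. If $h_{kl}<0$ for some $k,l$ with $n_k\ge2$, it has a negative eigenvalue.

*Proof.* At $U_n$ we have $I-P=\operatorname{diag}(\lambda/m_l)$. For a unit $i$ in direction $k$, this gives $L_i=\operatorname{diag}(h_{k1},\dots,h_{kd})$, where $h_{kk}=0$. Hence

$$H_i(v)=\frac{4s_k}{m_k}\langle v,e_k\rangle^2+\sum_{l\ne k}h_{kl}\langle v,e_l\rangle^2 .$$

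Since $\operatorname{Tr}\Sigma D^2\ge0$, the first claim follows. For the second, perturb two units in direction $k$ by $e_l$ and $-e_l$. Then $D=0$ and $Q=2\lambda h_{kl}<0$. ∎

## Appendix B. Proofs of Theorems in Section 2

### Proof of Lemma 2.2

If $U$ is aligned, then $P$ is diagonal. For $u_i$ parallel to $e_k$, the equation $L_iu_i=0$ reads $\lambda a_i=1-P_{kk}$. So the $n_k$ units in that direction have a common squared norm $a$ with $\lambda a=1-n_ka$, that is, $a=1/m_k$. Conversely, $U_n$ satisfies these equations. Its value is given by Lemma A.1. ∎

### Proof of Theorem 2.3

**Step 1: a multiplier for the integer problem.** Raising $n_k$ from $t$ to $t+1$ lowers $\Phi$ by $s_k/((t+\lambda)(t+\lambda+1))$, which is strictly decreasing in $t$. The optimal allocations are therefore those that collect the $r$ largest of these gains, as Algorithm 1 does.

Fix an optimal $n$, and let $\mu>0$ be the smallest gain it collects. Then

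$$s_k\le\mu m_k(m_k+1)\ \text{ for all }k,\qquad s_k\ge\mu m_k(m_k-1)\ \text{ if }n_k\ge1. \tag{5}$$

Consequently $n_k$ minimizes the strictly convex function

$$\phi_k(t)=\frac{s_k}{t+\lambda}+\mu t$$

over the nonnegative integers. We claim that for each $k$,

$$s_k\le\mu\lambda^2\qquad\text{or}\qquad c_k\big(\lambda+(n_k-1)_+\big)>1. \tag{6}$$

This is immediate under (iii). Under (i), set $p=d$. By (5),

$$n_k-1<\sigma_k/\sqrt\mu<m_k+\tfrac12\qquad\text{for all }k.$$

Summing the upper bounds over $k\le p$ gives $S_p/\sqrt\mu<r+p\lambda+p/2$. Under (ii), every $k>p$ therefore has $\sigma_k<\lambda\sqrt\mu$. Such $k$ satisfy (6), and they have $n_k=0$ by (5).

In both cases $\sum_{k\le p}n_k=r$, so summing the lower bounds gives $S_p/\sqrt\mu>r-p$. For $k\le p$ we obtain

$$m_k-1>\frac{\sigma_k(r-p)}{S_p}-\frac32\ge\frac1{c_k}.$$

This proves (6).

**Step 2: a lower bound for an arbitrary network.** Given $U$, put

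$$w_i=\sum_k\sigma_kU_{ki}^2,\qquad \pi_{ki}=\sigma_kU_{ki}^2/w_i.$$

If $u_i=0$, take $(\pi_{ki})_k=e_1$. We regard $\pi_{ki}$ as the share of unit $i$ assigned to direction $k$. The totals $t_k=\sum_i\pi_{ki}$ sum to $r$.

For $l\ne k$ we have $(s_k+s_l)/(2\sigma_k\sigma_l)\ge1+c_k$. Hence

$$a_ib_i=w_i^2\sum_{k,l}\pi_{ki}\pi_{li}\frac{s_k+s_l}{2\sigma_k\sigma_l}\ \ge\ w_i^2\sum_k\pi_{ki}\big(1+c_k(1-\pi_{ki})\big).$$

Also $\operatorname{Tr}\Sigma(I-P)^2\ge\sum_ks_k(1-P_{kk})^2$ and $\sigma_kP_{kk}=\sum_iw_i\pi_{ki}$. Therefore

$$\frac{f(U)}\lambda\ge\sum_k\bigg[\frac1\lambda\Big(\sigma_k-\sum_iw_i\pi_{ki}\Big)^2+\sum_iw_i^2\pi_{ki}\big(1+c_k(1-\pi_{ki})\big)\bigg].$$

Define

$$\psi_k(\pi)=\frac{\pi}{1+c_k(1-\pi)},\qquad \Psi_k=\sum_i\psi_k(\pi_{ki}).$$

Apply Cauchy–Schwarz to the decomposition $\sigma_k=(\sigma_k-\sum_iw_i\pi_{ki})+\sum_iw_i\pi_{ki}$. It shows that the $k$th bracket, multiplied by $\lambda+\Psi_k$, is at least $s_k$. Thus

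$$\frac{f(U)}{\lambda}\ge\sum_k\frac{s_k}{\lambda+\Psi_k}. \tag{7}$$

**Step 3: fractional shares do not help.** We show that

$$\frac{s_k}{\lambda+\Psi_k}+\mu t_k\ge\phi_k(n_k), \tag{8}$$

with strict inequality if some $\pi_{ki}$ lies in $(0,1)$.

If no $\pi_{ki}$ lies in $(0,1)$, then $\Psi_k=t_k$ is an integer and (8) follows from Step 1. Otherwise $\Psi_k<t_k$, so the left side of (8) exceeds $\phi_k(t_k)$. It remains to treat the case $\phi_k(t_k)<\phi_k(n_k)$.

In that case $t_k$ is not an integer, and $|t_k-n_k|<1$ by convexity. Moreover $\phi_k$ is not increasing on $[0,\infty)$, so $s_k>\mu\lambda^2$. Write $t_k=q+\pi$ with $q$ an integer and $0<\pi<1$, and put $m=q+\lambda$. Since $q\ge(n_k-1)_+$, (6) gives $c_k>1/m$.

The function $\psi_k$ is convex on $[0,1]$. So the maximum of $\Psi_k$ over shares in $[0,1]^r$ with sum $t_k$ is attained at a vertex, where only one share is fractional. Hence

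$$\lambda+\Psi_k\le m+\psi_k(\pi)<m+\frac{m\pi}{m+1-\pi}=\Big(\frac{1-\pi}{m}+\frac{\pi}{m+1}\Big)^{-1}.$$

The left side of (8) therefore exceeds $(1-\pi)\phi_k(q)+\pi\phi_k(q+1)$, which is at least $\phi_k(n_k)$.

**Step 4: conclusion.** Summing (8) over $k$ and using (7) gives $f(U)\ge\lambda\Phi(n)=f(U_n)$. Equality forces every share to be $0$ or $1$. A global minimizer has no zero column by Lemma 3.1, so it is aligned. By Lemma 2.2, it comes from an optimal allocation. ∎

### Proof of Theorem 2.5

Let $N\to\infty$ through the integers, and put $K=\lfloor\sqrt{2(1-\eta)N}\rfloor$. Define

$$q_k=N+K(d-k)+\tfrac12\mathbf 1\{k\le2\},\qquad \sigma_k=q_k+\lambda,\qquad r=\sum_kq_k .$$

Then $r$ is an integer, $r\sim dN$ and $\kappa\to1$. Also $c_k\sim(1-\eta)/N$ and $\gamma\sim2K/N$. These give the stated limits.

For any allocation,

$$\Phi(n)=\sum_k(2\sigma_k-m_k)+\sum_k\frac{(n_k-q_k)^2}{m_k},$$

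and the first sum does not depend on $n$. Rounding one of $q_1,q_2$ up and the other down makes the second sum at most $1/(2N)$. If instead $|n_k-q_k|\ge1$ for some $k$, the second sum is at least $1/(\sigma_k+1)\sim1/N$.

For large $N$, every optimal allocation thus has $m_k=\sigma_k+\frac12$ and $m_l=\sigma_l-\frac12$, where $\{k,l\}=\{1,2\}$. For this pair, (4) equals

$$\frac{1-\eta+o(1)}N-\frac{1+o(1)}N<0.$$

By Lemma A.2, $U_n$ is a strict saddle for every optimal $n$. An aligned global minimizer would have to be such a $U_n$, so there is none. ∎

## Appendix C. Proofs of Theorems in Section 3

### Proof of Lemma 3.1

Replace $(u_i,u_j)$ by $(u_i\cos t+u_j\sin t,\ u_j\cos t-u_i\sin t)$. This leaves $P$ unchanged. Put

$$\alpha=\tfrac12(a_i-a_j),\quad \beta=\tfrac12(b_i-b_j),\quad g=\langle u_i,u_j\rangle,\quad h=\langle u_i,\Sigma u_j\rangle.$$

Along this curve, $a_ib_i+a_jb_j$ equals a constant plus

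$$(\alpha\beta-gh)\cos4t+(\alpha h+\beta g)\sin4t.$$

Second-order criticality gives $\alpha h=-\beta g$ and $\alpha\beta\le gh$. If $\alpha\beta>0$, then $gh>0$, contradicting $\alpha\beta gh=-(\alpha h)^2$. Hence $\alpha\beta\le0$.

It follows that if one column is zero, then all are. But at $U=0$ we have $Q(V)=-2\operatorname{Tr}V^\top\Sigma V$, so $U=0$ is a strict saddle. ∎

### Proof of Theorem 3.2

Scaling $\Sigma$ only scales $f$, so assume $s_1=1$. Put $\varepsilon=\kappa d/r$. Then (2) says

$$\kappa\varepsilon(\lambda+\gamma^{-2})\le1/C. \tag{9}$$

We take $C$ large, so that in particular $r>d$. The symbol $\lesssim$ hides absolute constants that do not depend on $C$. Let $U$ be a second-order critical point.

**Step 1: a priori bounds.** We show that

$$0<a_i\le\varepsilon,\qquad \tfrac12I\preceq P\preceq2I. \tag{10}$$

Since $f\ge0$, Lemma A.1 gives $\sum_ib_i=\operatorname{Tr}\Sigma P\le\operatorname{Tr}\Sigma\le d$. By Lemma 3.1, some unit has both the largest $a_i$ and the smallest $b_i$. For that unit, $a_i\le\kappa b_i\le\varepsilon$.

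Let $w$ be a unit eigenvector of $P$ with eigenvalue $\zeta$, and let $z\in\ker U$ be a unit vector. We test the direction $wz^\top$, as is standard for factorized problems (Journée et al., 2010). It has $D=0$, so

$$0\le Q(wz^\top)\le6\lambda\varepsilon-2(1-\zeta)\,w^\top\Sigma w.$$

Hence $\zeta\ge1-3\lambda\kappa\varepsilon$.

Now let $\zeta$ be the largest eigenvalue. The identity $\sum_i(w^\top L_iu_i)\langle u_i,w\rangle=0$ gives

$$2\zeta(1-\zeta)\,w^\top\Sigma w=\lambda\sum_i\big[a_i\langle u_i,\Sigma w\rangle\langle u_i,w\rangle+b_i\langle u_i,w\rangle^2\big]\ge-\lambda\varepsilon\zeta .$$

So $\zeta\le1+\lambda\kappa\varepsilon/2$. Together with (9), this proves (10).

**Step 2: measuring misalignment.** Define

$$\tau_i=\frac{b_i}{a_i},\qquad \rho_i=(\Sigma-\tau_iI)u_i,\qquad \omega_i=\|\rho_i\|^2,\qquad \nu_i=\frac{\omega_i}{a_i},\qquad \Omega=\sum_i\omega_i^2 .$$

Our goal is to show $\Omega=0$. Note that $\tau_i$ and $\nu_i\le1$ are the mean and variance of a random variable $s$ equal to $s_k$ with probability $U_{ki}^2/a_i$.

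Let $s_{k(i)}$ be an eigenvalue nearest to $\tau_i$. Write $u_i=\bar u_i+y_i$, where $\bar u_i$ is the component along $e_{k(i)}$. Then

$$\|y_i\|^2\le4\omega_i/\gamma^2,\qquad |\tau_i-s_{k(i)}|\le2\nu_i/\gamma. \tag{11}$$

The first bound holds because all other eigenvalues are at distance at least $\gamma/2$ from $\tau_i$. For the second, choose $k$ with $s_{k+1}\le\tau_i\le s_k$. Taking the expectation of $(s-s_k)(s-s_{k+1})\ge0$ gives $\nu_i\ge(s_k-\tau_i)(\tau_i-s_{k+1})$. The larger factor is at least $\gamma/2$, and the smaller is $|\tau_i-s_{k(i)}|$.

**Step 3: negative curvature for individual units.** Let

$$v_i=\rho_i-\tfrac12\nu_iu_i.$$

Since $\rho_i\perp u_i$, we have $\|v_i\|^2\le2\omega_i$. Also $\langle u_i,v_i\rangle=-\omega_i/2$ and $\langle u_i,\Sigma v_i\rangle=\omega_i(1-\tau_i/2)$. Thus

$$-2\omega_i^2\le4\langle u_i,v_i\rangle\langle u_i,\Sigma v_i\rangle\le-\omega_i^2. \tag{12}$$

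Because $L_iu_i=0$, the standard double-commutator identity gives

$$v_i^\top L_iv_i=u_i^\top\Sigma L_i\Sigma u_i=-\frac12\sum_{k\ne l}(s_k-s_l)^2(L_i)_{kl}U_{ki}U_{li}.$$

For $k\neq l$, the entry $(L_i)_{kl}=(s_k+s_l)P_{kl}/\lambda$ does not depend on $i$. Summing over units therefore gives

$$\lambda\sum_iv_i^\top L_iv_i=-\frac12\sum_{k\ne l}(s_k-s_l)^2(s_k+s_l)P_{kl}^2 .$$

Write $P=P_0+P_1$, where $P_0$ is the diagonal part. With (12), we obtain

$$-\lambda\sum_iH_i(v_i)\ \ge\ G:=\frac{\gamma^2}{\kappa}\|P_1\|_F^2+\lambda\Omega. \tag{13}$$

**Step 4: compensation by the other units.** Put $J=P_0^{-1}$ and $g_{ij}=u_i^\top Ju_j=g_{ji}$. By (10),

$$\|J\|\le2,\qquad g_{ij}^2\le4a_ia_j,\qquad \sum_jg_{ij}^2=u_i^\top JPJu_i\le8a_i. \tag{14}$$

Fix $i$ and define $z\in\mathbb R^r$ by $z_j=\delta_{ij}-g_{ij}$. Then $Uz=-P_1Ju_i$ and $\|z\|^2\ge(1-2\varepsilon)^2\ge\frac12$. Testing the direction $v_iz^\top$ gives

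$$0\le Q(v_iz^\top)\le4\|v_i\|^2\|P_1Ju_i\|^2+\lambda\|z\|^2H_i(v_i)+\lambda\sum_{j}g_{ij}^2\,\big|H_j(v_i)-H_i(v_i)\big| .$$

Divide by $\|z\|^2$ and sum over $i$. We have $\|v_i\|^2\le2\varepsilon$ and $\sum_i\|P_1Ju_i\|^2\le8\|P_1\|_F^2$. So (12) and (13) yield

$$G\lesssim\varepsilon\|P_1\|_F^2+\lambda(T_0+T_1+T_2), \tag{15}$$

where

$$T_0=\sum_{i,j}g_{ij}^2\omega_i^2,\qquad T_1=\sum_{i,j}g_{ij}^2\|L_j-L_i\|\,\omega_i,\qquad T_2=\sum_{i,j}g_{ij}^2\,\big|\langle u_j,v_i\rangle\langle u_j,\Sigma v_i\rangle\big|.$$

By (14), $T_0\le8\varepsilon\Omega$.

**Step 5: $T_1\lesssim\kappa\varepsilon\Omega/\gamma^2$.** We have

$$a_i(\tau_j-\tau_i)=(b_j-b_i)+\tau_j(a_i-a_j).$$

By Lemma 3.1, the two terms on the right cannot have opposite signs. Since $1/\kappa\le\tau_j\le1$, this identity and its counterpart with $i,j$ exchanged give

$$\|L_j-L_i\|\le|a_j-a_i|+|b_j-b_i|\le\kappa\min(a_i,a_j)\,|\tau_j-\tau_i|. \tag{16}$$

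Next we show that

$$g_{ij}^2\,|\tau_j-\tau_i|\lesssim a_ia_j(\nu_i+\nu_j)/\gamma. \tag{17}$$

Since $J$ commutes with $\Sigma$, we have $(\tau_j-\tau_i)g_{ij}=\rho_i^\top Ju_j-u_i^\top J\rho_j$. Hence $(\tau_j-\tau_i)^2g_{ij}^2\le8a_ia_j(\nu_i+\nu_j)$. This proves (17) when $|\tau_j-\tau_i|\ge\gamma/2$.

When $|\tau_j-\tau_i|<\gamma/2$, we have

$$|\tau_j-\tau_i|\le|\tau_i-s_{k(i)}|+|\tau_j-s_{k(j)}|.$$

Indeed, this is the triangle inequality if $k(i)=k(j)$, and otherwise the right side is at least $\gamma/2$. Now (17) follows from (11) and (14).

Combining (16) and (17),

$$T_1\lesssim\frac\kappa\gamma\sum_{i,j}a_ia_j(\omega_i+\omega_j)\omega_i\le\frac{2\kappa}\gamma\sum_{i,j}a_ia_j\omega_i^2\le\frac{4\kappa d\,\varepsilon}{\gamma}\,\Omega .$$

The last step uses $\sum_ja_j=\operatorname{Tr}P\le2d$. Finally, $(d-1)\gamma<1$ gives $d\le2/\gamma$.

**Step 6: $T_2\lesssim\varepsilon\Omega/\gamma^2$.** It suffices to bound $\sum_{i,j}g_{ij}^2\langle u_j,w_i\rangle^2$ for the two choices $w_i=v_i$ and $w_i=\Sigma v_i$. In both cases $\|w_i\|^2\le2\omega_i$, and (11) gives

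$$|\langle w_i,e_{k(i)}\rangle|\le3\nu_i\sqrt{a_i}/\gamma .$$

*Pairs with $k(i)=k(j)$.* Splitting $u_j=\bar u_j+y_j$ gives

$$\langle u_j,w_i\rangle^2\lesssim\gamma^{-2}\big(\varepsilon a_i\nu_i^2+\omega_i^2+\omega_j^2\big).$$

By (14) and $a_i\nu_i=\omega_i$, these pairs contribute $\lesssim\varepsilon\Omega/\gamma^2$.

*Pairs with $k(i)\ne k(j)$.* Here $\bar u_i^\top J\bar u_j=0$, so

$$g_{ij}=\langle Jy_i,u_j\rangle+\langle\bar u_i,Jy_j\rangle.$$

By (10), every vector $w$ satisfies $\sum_j\langle u_j,w\rangle^4\le2\varepsilon\|w\|^4$. The same holds with $\bar u_j$ in place of $u_j$, because $\sum_j\bar u_j\bar u_j^\top\preceq P_0\preceq2I$. Hence

$$\sum_{k(i)\ne k(j)}g_{ij}^4\lesssim\varepsilon\sum_i\|y_i\|^4\lesssim\frac{\varepsilon\Omega}{\gamma^4},\qquad \sum_{i,j}\langle u_j,w_i\rangle^4\lesssim\varepsilon\Omega .$$

By Cauchy–Schwarz, these pairs also contribute $\lesssim\varepsilon\Omega/\gamma^2$.

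**Step 7: conclusion.** Inserting these bounds in (15) and using (9),

$$G\lesssim\varepsilon\|P_1\|_F^2+\frac{\lambda\kappa\varepsilon}{\gamma^2}\Omega=\frac{\kappa\varepsilon}{\gamma^2}\,G\le\frac GC .$$

For a large enough absolute constant $C$, this forces $G=0$, and hence $\Omega=0$. Thus $U$ is aligned, and $U=U_n$ by Lemma 2.2. Finally, (10) gives $\frac12\le P_{kk}\le n_k\varepsilon$, so

$$n_k\ge\frac1{2\varepsilon}\ge\frac{C}{2\gamma^2}\qquad\text{for all }k. \tag{18}$$

In particular, every direction is represented. ∎

### Proof of Corollary 3.3

The function $f$ is a coercive polynomial, so its gradient trajectories are bounded. A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).

We also use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible Jacobian, the set of points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one has measure zero.

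Apply it to the time-one map of the flow. At a critical point the Jacobian of this map is $\exp(-\nabla^2f)$, so strict saddles are fixed points of this kind. Almost every trajectory therefore converges to a second-order critical point, and Theorem 3.2 applies. ∎

### Proof of Theorem 3.5

Put $\chi_k=\log(m_k/\sigma_k)$. By (4), both $h_{kl}$ and $h_{lk}$ are positive exactly when

$$|\chi_k-\chi_l|<\log\cosh(\log\sigma_k-\log\sigma_l).$$

Condition (3) is this inequality for $l=k+1$. Since $\cosh\alpha\cosh\beta\le\cosh(\alpha+\beta)$ for $\alpha,\beta\ge0$, the consecutive inequalities imply all the others. So $n$ is stable if and only if $h_{kl}>0$ for all $k\ne l$. The first claim now follows from Lemmas 2.2 and A.2.

Assume (2). By Theorem 3.2, a local minimum is some $U_n$ satisfying (18). Suppose $h_{kl}\le0$ for some $k\ne l$. For small $t>0$, make the following changes:

- Replace two units in direction $k$ by $\sqrt{1/m_k-t/\sigma_k}\;e_k\pm\sqrt{t/\sigma_l}\;e_l$, one with each sign.
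- Increase the squared norm of every other unit in direction $k$ by $2t/(\sigma_k(n_k-2))$.
- Decrease the squared norm of every unit in direction $l$ by $2t/(\sigma_ln_l)$.

The matrix $P$ is unchanged, and $f/\lambda$ changes by exactly

$$\frac{2h_{kl}}{\sigma_l}\,t+\Big(\frac4{n_k-2}+\frac4{n_l}-\frac{2(\sigma_k-\sigma_l)^2}{\sigma_k\sigma_l}\Big)t^2 .$$

The last fraction is at least $\gamma^2/2$, because $|\sigma_k-\sigma_l|\ge\gamma\sigma_1/2$. By (18), the coefficient of $t^2$ is negative for large $C$. So $f$ strictly decreases, a contradiction. Hence $n$ is stable. ∎

### Proof of Theorem 3.6

(a) Let $\mathcal B$ be the set of positive probability vectors $\beta$ whose ratios $\beta_{k+1}/\beta_k$ lie in the intervals (3). It is open in the simplex. It contains $(\sigma_k/S_d)_k$, because $2\sigma_k\sigma_{k+1}<s_k+s_{k+1}$.

An allocation is stable exactly when $(m_k/(r+\lambda d))_k\in\mathcal B$. These vectors form a $(d-1)$-dimensional grid of mesh $1/(r+\lambda d)$, so there are $\Theta(r^{d-1})$ stable allocations. At most $2^d$ allocations are optimal, because in an optimal allocation each $n_k$ is an integer minimizer of the strictly convex function $\phi_k$. The claim follows from Theorem 3.5.

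(b) By (7), $\Psi_k\le t_k$ and Cauchy–Schwarz,

$$\min f\ge\frac{\lambda S_d^2}{r+\lambda d}.$$

For a stable allocation, (3) shows that both $m_k$ and $s_k/m_k$ decrease in $k$. Chebyshev's sum inequality then gives

$$(r+\lambda d)\,\Phi(n)=\Big(\sum_km_k\Big)\Big(\sum_k\frac{s_k}{m_k}\Big)\le d\sum_ks_k<dS_d^2 .$$

(c) Take $\sigma_1=d$, and take $\sigma_2>\dots>\sigma_d$ close to $1$. Let $\beta$ be the probability vector proportional to $(2\sigma_2,\sigma_2,\sigma_3,\dots,\sigma_d)$. Since $s_1>3s_2$, we have $\beta\in\mathcal B$.

Allocations with $n/r\to\beta$ are eventually stable, and they satisfy $rf(U_n)\to\lambda\sum_ks_k/\beta_k$. Allocations with $n_k/r\to\sigma_k/S_d$, together with the lower bound in (b), show that $r\min f\to\lambda S_d^2$. As $\sigma_2,\dots,\sigma_d\to1$, the ratio of these two limits tends to

$$\frac{(d+1)(d^2/2+d-1)}{(2d-1)^2}>\frac d8 .$$

So the claim holds when $\sigma_2,\dots,\sigma_d$ are close enough to $1$. ∎

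### Proof of Remark 3.7

Lemmas A.1 and 3.1 do not use distinctness of the eigenvalues. For $\Sigma=I$, a second-order critical point therefore has all $a_i$ equal to some $a>0$. The equations $L_iu_i=0$ say that $P$ acts as $1-\lambda a$ on its range, so $\lambda a<1$.

If $P$ were singular, unit vectors $w\in\ker P$ and $z\in\ker U$ would give $Q(wz^\top)=2(\lambda a-1)<0$. Hence $P=(1-\lambda a)I$, and taking traces gives $a=d/(r+\lambda d)$. By Lemma A.1, all second-order critical points have the same value. A global minimizer is one of them, so they are all global minimizers. ∎
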